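\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\usepackage{hyperref}

\newcommand{\Ac}{\mathcal{A}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Support recovery from quadratic measurements:\\
a correction and a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the Noise Collector method of Moscoso, Novikov, Papanicolaou and
Tsogka, which finds the support of a sparse signal from the cross correlations
of $N$ measurements. Their main theorem asserts exact recovery up to sparsity of
order $N/\sqrt{\ln N}$, with a constant weight in the $\ell_1$ objective. We show
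by an explicit example that this statement is false. We then prove it with a
weight of order $\sqrt{\ln N}$ and sparsity of order $N/\ln N$, and show that both
orders are optimal. The proof is short and elementary. One decomposition of a dual
certificate excludes both false positives and false negatives, and neither
Dvoretzky's theorem nor a Hanson--Wright inequality is needed.
\end{abstract}

\noindent{\it Keywords}: cross correlations, $\ell_1$-minimization, Noise
Collector, dual certificate

\section{Introduction}

In interferometry and in passive imaging, the available data are often the
pairwise products of the recorded signals. If a sparse source
$\rho\in\mathbb{C}^K$ produces the field $b=\Ac\rho\in\mathbb{C}^N$, one observes
\begin{equation}\label{eq:lift}
 bb^*=\Ac\,\rho\rho^*\Ac^* .
\end{equation}
These data are linear in $\rho\rho^*$, so convex methods apply \cite{CMP,CSV,DJ},
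but they have $K^2$ unknowns. Moscoso, Novikov, Papanicolaou and Tsogka
\cite{MNPT} solve only for the $K$ diagonal entries. The rest of the data is
represented in a random dictionary, the \emph{Noise Collector} of \cite{NC}, and a
weight $\tau$ balances the two $\ell_1$ norms. Their main result
\cite[Theorem 3]{MNPT} asserts that, for an incoherent $\Ac$ and a source with
random phases, a constant $\tau$ recovers supports of size
$M\le\alpha N/\sqrt{\ln N}$.\footnote{Everything we say about \cite{MNPT} refers to
the arXiv text of October 2020. We have not seen the text of the journal version.}

That statement is false, so it cannot be proved as printed. Theorem~\ref{thm:sharp}
below shows that $\tau$ must grow at least like $\sqrt{\ln N}$, and that no weight
chosen independently of the source covers all sparsities up to an order larger than
$N/\ln N$. Our main result, Theorem~\ref{thm:main}, gives exact recovery at these
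two orders. The hypotheses on $\Ac$ and $\rho$ and the probability of success are
those of \cite{MNPT}.

The argument in \cite{MNPT} passes through a general recovery theorem, which is
obtained from the geometric proofs of \cite{NC} and two applications of Milman's
form of Dvoretzky's theorem. Its hypotheses are then checked with a fourth order
expansion in $\rho$ and three applications of a strengthened Hanson--Wright
inequality. That strengthening is incorrect. The authors do point out that the
classical inequality would lose a factor $\sqrt{\ln N}$ \cite[Appendix A.4]{MNPT},
so they anticipate the scaling of Theorem~\ref{thm:main}.

Two observations shorten the proof. First, the quadratic forms in the phases are,
up to a constant term, squared moduli of linear forms. One use of Hoeffding's
inequality therefore controls all of them. Second, every index $j$, inside or
outside the support, can be tested in the same way: solve the problem on the true
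support with $j$ left out, and evaluate the dual solution on column $j$.

The other ingredients have precedents. Certifying a support through a restricted
problem is standard for the Lasso \cite{Fuchs,Tropp,Wainwright}. The closest
earlier argument is in the arXiv version of \cite{NC}. For linear data and
isotropic noise, it excludes false positives by using the rotation invariance of a
dual certificate and an $\ell_1$ bound for projections onto the support. We use
both ideas. Our bound on the length of the certificate is Gluskin's inradius
estimate \cite{Gluskin}, known in compressed sensing as the quotient property
\cite{Woj}. We include its short proof.

Section~\ref{sec:model} describes the model. Section~\ref{sec:results} states and
discusses the two theorems, and Section~\ref{sec:concl} concludes. The proofs are
in Appendix~\ref{sec:proofs}.

\section{The model for cross correlation data}\label{sec:model}

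Let $\Ac$ have unit columns $a_1,\dots,a_K\in\mathbb{C}^N$. For a source $\rho$ we
set $\chi_i=|\rho_i|^2$, $S=\supp\chi$, $M=|S|$ and
\[
 \Delta=\sqrt N\max_{i\ne j}|\ip{a_i}{a_j}|,\qquad
 \gamma=\min_{i\in S}\chi_i/\|\chi\|_\infty .
\]
We regard $N\times N$ matrices as vectors of length $n=N^2$, with inner product
$\ip uv=\tr(u^*v)$ and Euclidean norm $\|\cdot\|$. The data vector is $d=bb^*$,
where $b=\Ac\rho$. In \eqref{eq:lift}, the entry $\chi_j$ multiplies the unit
vector $t_j=a_ja_j^*$, and we write $Tx=\sum_jx_jt_j$. Note that
\begin{equation}\label{eq:squares}
 \ip{t_i}{t_j}=|\ip{a_i}{a_j}|^2,\qquad \ip{t_j}{d}=|\ip{a_j}{b}|^2 .
\end{equation}
The off-diagonal entries of $\rho\rho^*$ contribute the interference $e=d-T\chi$.

Fix $\beta>1$. The Noise Collector $\Cc$ has $\Sigma=\lceil n^\beta\rceil$ columns.
They are uniform on the unit sphere of the data space, and independent of each
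other and of $\rho$. The estimate of $S$ is $\supp\chi_\tau$, where
\begin{equation}\label{eq:program}
 (\chi_\tau,\eta_\tau)\in\mathop{\rm argmin}_{x,\eta}
 \big\{\tau\|x\|_1+\|\eta\|_1:\ Tx+\Cc\eta=d\big\}.
\end{equation}

In \cite{MNPT} the data are complex, while the sphere and the geometric proofs are
written over the reals. We allow either field. The data space may be
$\mathbb{C}^n$, with complex $x$ and $\eta$, or the space of Hermitian matrices,
which is $\mathbb{R}^n$, with real $x$ and $\eta$. The proofs are the same. The
counterexample also covers the mixed reading, in which $\Cc$ has real entries and
$\eta$ is complex. We make no recovery claim for that reading.

\section{The Noise Collector and exact support recovery}\label{sec:results}

\subsection{The recovery theorem}

\begin{theorem}\label{thm:main}
Let the moduli $|\rho_i|$ be given, and let the phases of the nonzero entries be
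independent and uniform on the unit circle. For every $\kappa>0$ there are positive
constants $\tau_0=\tau_0(\kappa,\beta,\Delta)$,
$\alpha=\alpha(\kappa,\beta,\gamma,\Delta)$ and
$N_0=N_0(\kappa,\beta,\gamma,\Delta)$ with the following property. If
\[
 N>N_0,\qquad \tau=\tau_0\sqrt{\ln N},\qquad M\le\alpha N/\ln N,
\]
then, with probability at least $1-n^{-\kappa}$, every solution of
\eqref{eq:program} has $\supp\chi_\tau=S$.
\end{theorem}

The proof is in Appendix~\ref{sec:proof1}. As in \cite{MNPT}, there is no
assumption on $K$, and the weight requires no knowledge of the source. The constant
$\alpha$ can also be taken independent of $\beta$, as it is there; see
Remark~\ref{rem:beta}.

The scaling can be understood as follows. Take $\|\chi\|_1=1$. The collector
charges about $N/\sqrt{\ln N}$ per unit of Euclidean length. Column $t_j$ is
therefore worth its price $\tau$ when its correlation with the residual exceeds
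about $\tau\sqrt{\ln N}/N$. For a missing column of the support, this correlation
is of order $1/M$. Outside the support it is a centered square of a sum of
independent terms, and its maximum over $j$ can be of order $(\ln N)/N$. Recovery
thus calls for
\[
 \frac{\ln N}{N}\ \lesssim\ \frac{\tau\sqrt{\ln N}}{N}\ \lesssim\ \frac1M .
\]

\subsection{Optimality of the weight and of the sparsity}

The next theorem shows that both inequalities are needed.

\begin{theorem}\label{thm:sharp}
Fix $\beta>1$, $\kappa>0$ and $\Delta>1$. There are $c_3,c_4>0$, depending only on
$\kappa$ and $\beta$, such that for infinitely many $N$ there are a matrix $\Ac$
with $K>N$ and coherence parameter exactly $\Delta$, and an integer
$2\le m\le\ln N$, with the following properties. Let $S=\{1,\dots,M\}$ and
$|\rho_i|=1$ on $S$, with arbitrary phases.
\begin{itemize}
\item[(i)] If $\tau\le c_3\Delta^2\sqrt{\ln n}$ and $M=m$, then, with probability at
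least $1-n^{-\kappa}$, every solution of \eqref{eq:program} has
$\supp\chi_\tau\not\subset S$.
\item[(ii)] If $\tau>c_3\Delta^2\sqrt{\ln n}$ and
$c_4N/(\Delta^2\ln N)\le M\le N$, then, with probability at least $1-n^{-\kappa}$,
no solution of \eqref{eq:program} has $\supp\chi_\tau=S$.
\end{itemize}
\end{theorem}

The proof is in Appendix~\ref{sec:proof2}. Part (i) contradicts Theorems 3 and 4 of
\cite{MNPT}, in which $\tau=\tau(\kappa,\beta)$. It also shows that $\tau_0$ must
depend on $\Delta$. Parts (i) and (ii) together show that every weight fails on some
source with $\gamma=1$ and $M=O(N/\ln N)$.

The discrepancy comes from \cite[Theorem 5]{MNPT}. For independent symmetric
variables with $|X_i|\le1$, it asserts that
\[
 \mathbb{P}\Big(\Big|\sum_{i\ne j}m_{ij}X_iX_j\Big|>t\Big)
 \le2\exp\Big(-\frac{t^2}{32\sum_{i\ne j}m_{ij}^2}\Big).
\]
For $M$ random signs and $m_{ij}=1$, the sum equals $M(M-1)$ with probability
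$2^{1-M}$. For large $M$ this exceeds the asserted bound $2e^{-M(M-1)/32}$. The
proof given there treats the decoupled products $X_iX_j'$ as independent, and they
are not.

\section{Conclusions}\label{sec:concl}

The dimension reduction of \cite{MNPT} does recover supports of size almost linear
in $N$. Under a coherence assumption alone, the optimal sparsity is of order
$N/\ln N$, and it is reached with a weight of order $\sqrt{\ln N}$. The correction
is asymptotic and concerns the worst matrix $\Ac$. It does not conflict with the
experiments of \cite{MNPT}, where $N=441$ and $\sqrt{\ln N}<2.5$.

\appendix
\section{Proofs of the Theorems}\label{sec:proofs}

Throughout, $N$ is large in terms of the fixed parameters, and
\[
 \mu=\frac{\Delta^2}{N},\qquad h=\frac{\sqrt{\ln n}}{N},\qquad
 c_1=\frac{4}{\sqrt{\beta-1}},\qquad c_2=\sqrt{3(\beta+p)} .
\]
The constant $p\ge1$ is chosen in each proof.

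\subsection{The dual certificate}

For $J\subset\{1,\dots,K\}$ and a vector $y$ of the data space, let $F_J(y)$ be the
least value of $\tau\|x\|_1+\|\eta\|_1$ subject to $Tx+\Cc\eta=y$ and
$\supp x\subset J$. Almost surely $\Cc$ is onto, and $\ell_1$--$\ell_\infty$
duality gives
\begin{equation}\label{eq:dual}
 F_J(y)=\max\big\{\re\ip zy:\ \|\Cc^*z\|_\infty\le1,\
 |\ip z{t_i}|\le\tau\ \text{for } i\in J\big\}.
\end{equation}
The maximizers form a compact convex set. Let $z_J(y)$ be its unique point of least
norm. If $\|\Cc^*z\|_\infty\le1$, then pairing $Tx+\Cc\eta=d$ with $z$ shows that
every feasible pair of \eqref{eq:program} satisfies
\begin{equation}\label{eq:weak}
 \tau\|x\|_1+\|\eta\|_1\ \ge\ \re\ip zd+\sum_j\big(\tau-|\ip z{t_j}|\big)|x_j| .
\end{equation}

\begin{lemma}\label{lem:collector}
Fix $\tau>0$, a set $J$ with $|J|\le N$, a vector $y$ and a unit vector $u$. Fix
also $w$ with $\|w\|\le1$, orthogonal to $y$ and to all $t_i$, $i\in J$. Let
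$z=z_J(y)$. With probability at least $1-4n^{-p}$,
\[
 \|\Cc^*u\|_\infty\le c_2h,\qquad \|z\|\le c_1/h,\qquad |\ip zw|\le c_1c_2 .
\]
\end{lemma}

\begin{proof}
Let $g$ be uniform on the unit sphere in dimension $n'=n-O(N)$, and fix $s>0$. Over
$\mathbb{C}$ we have $\mathbb{P}(|g_1|>sh)=(1-s^2h^2)^{n'-1}=n^{-s^2+o(1)}$. Over
$\mathbb{R}$ the density of $g_1$ is proportional to $(1-t^2)^{(n'-3)/2}$, and the
probability is $n^{-s^2/2+o(1)}$. In both cases
\begin{equation}\label{eq:cap}
 n^{-2s^2}\le\mathbb{P}(|g_1|>sh)\le n^{-s^2/3}.
\end{equation}
By a union bound over the columns, the first claim fails with probability at most
$2n^{-p}$.

Take an $(h/c_1)$-net of the unit sphere with $e^{O(n\ln n)}$ points. By
\eqref{eq:cap}, a net point $v$ has $\|\Cc^*v\|_\infty\le2h/c_1$ with probability at
most $\exp(-n^{(\beta+1)/2})$. So, except with probability $n^{-p}$, no net point
does. Since the columns have unit length, $\|\Cc^*v\|_\infty\ge h/c_1$ then holds
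for every unit $v$. This gives the second claim.

Let $V$ be the span of $y$ and the $t_i$, $i\in J$. Let $U$ be a uniformly random
linear isometry that fixes $V$ pointwise, independent of $\Cc$. Replacing $\Cc$ by
$U\Cc$ preserves its law and replaces $z$ by $Uz$. Hence $(\|z\|,\ip zw)$ has the
law of $(\|z\|,\ip z{U^*w})$. The vector $U^*w$ is independent of $z$ and uniform
on the sphere of radius $\|w\|$ in $V^\perp$. By \eqref{eq:cap},
$|\ip zw|\le c_2h\|z\|$ except with probability $n^{-p}$. This gives the third
claim.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}\label{sec:proof1}

By homogeneity we may assume $\|\chi\|_1=\|\rho\|^2=1$. We use $\Delta$ only as an
upper bound, so we may assume $\Delta\ge1$. By \eqref{eq:squares},
$0\le\ip{t_i}{t_j}\le\mu$ for $i\ne j$.

\paragraph{The number of columns.} Welch's argument \cite{Welch} shows that $K$ is
at most polynomial in $N$. Fix $k$ with $k!>2\Delta^{2k}$. The Gram matrix $G$ of
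the tensors $a_i^{\otimes k}$ has rank at most $D=\binom{N+k-1}{k}$, so
\[
 K^2=(\tr G)^2\le D\tr(G^2)\le DK+D\mu^kK^2 .
\]
Since $D\mu^k\to\Delta^{2k}/k!<1/2$, we get $K\le2D\le n^k$. We set
\[
 p=k+\kappa+1,\qquad \tau=60\,p\,c_1\Delta^2\sqrt{\ln n}.
\]

\paragraph{The phases.} Let $\eps^2=\mu\min(M,4p\ln n)$. With probability at least
$1-4Kn^{-p}$,
\begin{equation}\label{eq:phases}
 |\ip{a_j}b-\rho_j|\le\eps\qquad\text{for all } j .
\end{equation}
Indeed, $\ip{a_j}b-\rho_j=\sum_{i\ne j}\rho_i\ip{a_j}{a_i}$ has at most $M$ nonzero
terms. They are independent and centered, and their squared moduli are
deterministic with sum at most $\mu$. So the modulus of the sum never exceeds
$\sqrt{\mu M}$. By Hoeffding's inequality for the real and imaginary parts, it
exceeds $t$ with probability at most $4e^{-t^2/(4\mu)}$.

From now on we fix phases that satisfy \eqref{eq:phases}. Put $\delta=\eps\sqrt M$,
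so that $M\mu\le\delta^2\le8p\Delta^2\alpha$. We take $\alpha$ so small that
$\delta\le c\gamma$, where $c$ is a small absolute constant.

\paragraph{Leaving one index out.} Suppose $M\ge2$; the case $M=1$ is treated at
the end. For any index $j$, let $J=S\setminus\{j\}$, let $P$ be the orthogonal
projection onto the span of $\{t_i\}_{i\in J}$, and set
\[
 y=d-\tfrac12\chi_jt_j,\qquad r=y-Py,\qquad u=r/\|r\|,\qquad \theta=\ip u{t_j}.
\]
For $j\notin S$ this means $J=S$ and $y=d$. None of these objects depends on $\Cc$,
and $\theta$ is real by \eqref{eq:squares}.

\begin{lemma}\label{lem:residual}
The vectors $Pt_j$ and $Py$ are combinations of $\{t_i\}_{i\in J}$ whose
coefficients have $\ell_1$ norm at most $1/4$ and $2$, respectively. Moreover,
$\|r\|^2\ge\gamma/5$, and
\[
 |\theta|\le28\,p\,\mu\ln n\quad\text{if } j\notin S,\qquad
 \theta\ge\frac{\gamma}{8M}\quad\text{if } j\in S .
\]
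\end{lemma}

\begin{proof}
We have $|\ip{t_i}{T\chi}-\chi_i|\le\mu\le\eps^2$ and $\|\rho\|_1\le\sqrt M$. Thus
\eqref{eq:squares} and \eqref{eq:phases} give
\begin{equation}\label{eq:te}
 |\ip{t_i}e|\le2|\rho_i|\eps+2\eps^2\ \text{ for all } i,\qquad
 \sum_{i\in S}|\ip{t_i}e|\le4\delta .
\end{equation}
If $Pv=\sum_{i\in J}\xi_it_i$, then pairing with each $t_i$ gives
$(1-M\mu)\|\xi\|_1\le\sum_{i\in J}|\ip{t_i}v|$. For $v=t_j$ this yields
$\|\xi\|_1\le2\delta^2$. For $v=e+\frac12\chi_jt_j$, which we use from here on, it
yields $\|\xi\|_1\le9\delta$. Since $y=v+\sum_{i\in J}\chi_it_i$, the first claim
follows, and $r=v-Pv$. Also $|\ip{Pv}{t_j}|\le9\delta\mu\le\eps^2$, so
\begin{equation}\label{eq:rt}
 \big|\ip r{t_j}-\tfrac12\chi_j\big|\le2|\rho_j|\eps+3\eps^2 .
\end{equation}

Next we estimate $\|r\|$; the implied constants are absolute. By \eqref{eq:phases},
$\|d\|=\|b\|^2=\sum_i\bar\rho_i\ip{a_i}b=1+O(\delta)$. Moreover
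$\|T\chi\|^2=\|\chi\|^2+O(\mu)$, and $\ip{T\chi}e=O(\delta)$ by \eqref{eq:te}. Hence
$\|e\|^2=1-\|\chi\|^2+O(\delta)$ and
\[
 \|r\|^2=\|v\|^2-\|Pv\|^2=1-\|\chi\|^2+\tfrac14\chi_j^2+O(\delta).
\]
Now $1-\|\chi\|^2\ge1-\|\chi\|_\infty\ge\frac14\min(1,\gamma M)$, because if one
entry of $\chi$ exceeds $1/2$, the other $M-1$ nonzero entries exceed $\gamma/2$. As
$\delta\le c\gamma$, we obtain
\[
 \tfrac15\min(1,\gamma M)\le\|r\|^2\le4 .
\]
If $j\notin S$, then \eqref{eq:rt} gives, for large $N$,
\[
 |\theta|\le\frac{3\eps^2}{\|r\|}
 \le7\mu\,\frac{\min(M,4p\ln n)}{\min(\gamma M,1)}
 \le7\mu\max(1/\gamma,4p\ln n)=28\,p\,\mu\ln n .
\]
If $j\in S$, then $\chi_j\ge\gamma/M$, so $\eps\le c|\rho_j|$. Then \eqref{eq:rt}
gives $\ip r{t_j}\ge\chi_j/4$, and $\theta\ge\gamma/(8M)$.
\end{proof}

For each $j$, write the orthogonal decomposition $t_j=Pt_j+\theta u+w$ and apply
Lemma~\ref{lem:collector} to $J,y,u,w$. The total probability of failure, including
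that of \eqref{eq:phases}, is at most $8Kn^{-p}\le n^{-\kappa}$. Outside this event,
the certificate $z=z_J(y)$ satisfies, for every $j$,
\begin{equation}\label{eq:key}
 \big|\ip z{t_j}-\theta\ip zu\big|\le|\ip z{Pt_j}|+|\ip zw|
 \le\frac\tau4+c_1c_2\le\frac\tau2 .
\end{equation}
Both halves of the theorem follow from this inequality.

\paragraph{No false positives.} All $j\notin S$ share the certificate $z=z_S(d)$,
and
\[
 |\ip z{t_j}|\le28\,p\,\mu\ln n\cdot\frac{c_1}h+\frac\tau2
 =28\,p\,c_1\Delta^2\sqrt{\ln n}+\frac\tau2<\tau .
\]
By \eqref{eq:weak}, a feasible pair with $\supp x\not\subset S$ costs more than
$\re\ip zd=F_S(d)$. So every solution of \eqref{eq:program} is supported in $S$.

\paragraph{No false negatives.} Let $j\in S$. The vector $u/(c_2h)$ is feasible in
\eqref{eq:dual}, so
\begin{equation}\label{eq:lower}
 F_J(y)\ge\frac{\|r\|}{c_2h}.
\end{equation}
Since $|\ip z{Py}|\le2\tau$, $\|r\|^2\ge\gamma/5$ and $\tau h\to0$, we get
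\[
 \re\ip zu=\frac{F_J(y)-\re\ip z{Py}}{\|r\|}\ge\frac1{2c_2h}.
\]
If $\alpha\le\gamma/(3000\,p\,c_1c_2\Delta^2)$, then \eqref{eq:key} gives
\[
 \re\ip z{t_j}\ge\frac{\gamma}{16c_2Mh}-\frac\tau2
 \ge\frac{\gamma\sqrt{\ln n}}{32c_2\alpha}-\frac\tau2>\tau .
\]
The constraints in \eqref{eq:dual} do not depend on $y$, and therefore
\[
 F_J(d)\ge\re\ip zd=F_J(y)+\tfrac12\chi_j\re\ip z{t_j}
 >F_J(y)+\tfrac12\chi_j\tau\ge F_S(d).
\]
The last step adds $\frac12\chi_jt_j$ to an optimal representation of $y$. Hence no
solution is supported in $S\setminus\{j\}$, and $\supp\chi_\tau=S$.

\paragraph{One source.} If $S=\{i\}$, then $d=t_i$ and the pair $(\chi,0)$ costs
$\tau$. By Lemma~\ref{lem:collector}, $\|\Cc^*t_i\|_\infty\le c_2h<1/\tau$ with the
required probability. Then \eqref{eq:weak} with $z=\tau t_i$ excludes false
positives, and a pair with $x=0$ costs at least $1/(c_2h)>\tau$. This proves the
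theorem. \hfill$\square$

\begin{remark}\label{rem:beta}
Our $\alpha$ depends on $\beta$ only through $c_1c_2$, which stays bounded unless
$\beta\to1$. To remove the dependence altogether, it suffices to prove
\eqref{eq:lower} with $c_2$ replaced by an absolute multiple of $\sqrt{\beta-1}$.
For this we quote a volume bound \cite{CP,Gluskin}: the convex hull of $L\ge2\ell$
points of the unit ball of $\mathbb{R}^\ell$ has at most the volume of a ball of
radius $O(\sqrt{\ln(L/\ell)/\ell})$.

Let $\ell$ be the real dimension of $\ker P$. The set
$B=\{(I-P)\Cc\eta:\|\eta\|_1\le1\}$ lies in the convex hull of $4\Sigma$ points of
$\ker P$ of norm at most $\sqrt2$. So it has at most the volume of a ball of radius
$R=O(\sqrt{\beta-1}\,h)$. Its law is invariant under the linear isometries of
$\ker P$, so $\mathbb{P}(v\in B)\ge\mathbb{P}(2Ru\in B)$ for all $v\in\ker P$ with
$\|v\|\le2R$. Integrating over $v$ gives $\mathbb{P}(2Ru\in B)\le2^{-\ell}$, which
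is negligible in the union bound. Any representation $y=Tx+\Cc\eta$ with
$\supp x\subset J$ has $r/\|\eta\|_1\in B$. Thus $F_J(y)\ge\|r\|/(2R)$ whenever
$2Ru\notin B$.
\end{remark}

\subsection{Proof of Theorem \ref{thm:sharp}}\label{sec:proof2}

Set $p=\kappa+1$, $c_3=1/(16c_2)$ and $c_4=c_1/c_3$.

\paragraph{The matrix.} We attach short prefixes to the classical quadratic chirps
\cite{Alltop}. Let $q$ be a large prime, $\omega=\exp(2\pi\mathrm{i}/q)$,
$m=\lfloor\log_4q\rfloor$ and $N=m+q-1$. Assign distinct residues $k_\sigma$ modulo
$q$ to the $4^m$ vectors $\sigma\in\Omega=\{\pm1,\pm\mathrm{i}\}^m$. The first $N$
columns of $\Ac$ are the standard basis of $\mathbb{C}^N$. The others are the unit
vectors
\[
 a_{\sigma,l}=\Big(\sqrt\mu\,\sigma,\
 \lambda\big(\omega^{k_\sigma\nu^2+l\nu}\big)_{\nu=1}^{q-1}\Big),
 \qquad\sigma\in\Omega,\quad 0\le l<q,\qquad \lambda^2=\frac{1-m\mu}{q-1}.
\]
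The Gauss sum $\sum_{\nu=0}^{q-1}\omega^{k\nu^2+l\nu}$ has modulus at most $\sqrt q$
unless $k\equiv l\equiv0$. So the inner product of two distinct $a_{\sigma,l}$ has
modulus at most $m\mu+\lambda^2(\sqrt q+1)=(1+o(1))/\sqrt N$. Their inner products
with basis vectors have modulus $\sqrt\mu=\Delta/\sqrt N$ or
$\lambda=(1+o(1))/\sqrt N$. As $\Delta>1$, the coherence parameter is exactly
$\Delta$. Since $\sum_l\omega^{l\nu}=0$ for $\nu\not\equiv0$, we also have
\begin{equation}\label{eq:average}
 \frac1q\sum_{l=0}^{q-1}a_{\sigma,l}a_{\sigma,l}^*
 =\begin{pmatrix}\mu\,\sigma\sigma^*&0\\0&\lambda^2I_{q-1}\end{pmatrix}.
\end{equation}

\paragraph{Part (i).} Here $e$ has entries $\rho_i\bar\rho_j$ for distinct
$i,j\le m$, and zeros elsewhere. We show that $T$ represents $e$ more cheaply than
$\Cc$ does.

The square with vertices $\pm1,\pm\mathrm{i}$ contains the disc of radius
$1/\sqrt2$. So there is a product probability measure $\pi$ on $\Omega$ under which
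$\sigma_i$ has mean $\rho_i/\sqrt2$. Let $\pi_0$ be the uniform measure. The mean of
$\sigma\sigma^*$ has unit diagonal under both measures. Its off-diagonal entries are
$\rho_i\bar\rho_j/2$ under $\pi$ and zero under $\pi_0$. By \eqref{eq:average},
\[
 e=\frac2{\mu q}\sum_{\sigma,l}\big(\pi(\sigma)-\pi_0(\sigma)\big)\,
 a_{\sigma,l}a_{\sigma,l}^* .
\]
The coefficients are real and have $\ell_1$ norm at most $4/\mu$. Hence $d=T\chi+e$
has a representation with $\eta=0$ and cost at most
\[
 \tau(m+4/\mu)\le\frac{5\tau}{\mu}\le\frac5{16c_2}\,N\sqrt{\ln n}.
\]

On the other hand, $e$ is orthogonal to $t_i$ for $i\in S$. A feasible pair with
$\supp x\subset S$ therefore satisfies
$\|e\|^2=\ip e{\Cc\eta}\le\|\Cc^*e\|_\infty\|\eta\|_1$. By
Lemma~\ref{lem:collector}, $\|\Cc^*e\|_\infty\le c_2h\|e\|$ with the required
probability. Since $\|e\|=\sqrt{m(m-1)}\ge\frac13\ln n$ for large $q$, every such
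pair costs at least
\[
 \frac{\|e\|}{c_2h}\ge\frac1{3c_2}\,N\sqrt{\ln n}.
\]
As $1/3>5/16$, none of them is optimal.

The only property of $\Cc$ used here is the bound on $\|\Cc^*e\|_\infty$. It also
holds for columns uniform on the sphere of real-entry vectors, by applying
\eqref{eq:cap} to the real and imaginary parts of $e$. So part (i) holds in the
mixed reading of Section~\ref{sec:model} as well.

\paragraph{Part (ii).} Now $\|d\|=M$, and $\ip{t_j}d=1$ for $j\in S$. Thus
$t_j=d/M^2+w_j$, with $w_j\perp d$ and $\|w_j\|\le1$. Apply
Lemma~\ref{lem:collector} to $z=z_\emptyset(d)$ and each $w_j$. With probability at
least $1-4Nn^{-p}\ge1-n^{-\kappa}$,
\[
 |\ip z{t_j}|\le\frac{c_1}{Mh}+c_1c_2
 \le\frac{c_3}2\Delta^2\sqrt{\ln n}+c_1c_2<\tau\qquad\text{for all } j\in S .
\]
By \eqref{eq:weak}, a feasible pair with $\supp x=S$ costs more than
$F_\emptyset(d)$, so it is not optimal. \hfill$\square$

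\end{document}
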